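# Exact LMI Conditions for $H_\infty$-Optimal Observer Design with Constant Delays in States, Outputs and Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $H_\infty$ estimation for linear systems with finitely many known constant delays in the state, outputs and disturbances. The delays may be incommensurate, and neutral terms and difference equations are allowed. First, we represent the system using finitely many contractive channels. Next, we give a Linear Matrix Inequality (LMI) whose solutions define a stable observer made of integrators, point delays and finite-window convolutions. We then construct an explicit sequence of these LMIs and prove that a gain $\gamma$ is feasible for one of them if and only if the system is detectable and $\gamma>\gamma^\star$. Here $\gamma^\star$ is the optimum over all causal estimators, including nonlinear and time-varying ones, whose error has finite gain from process and sensor perturbations. For a fixed detectable system which also satisfies a standard rank condition, the LMI size needed to come within $\delta$ of $\gamma^\star$ is polynomial in $1/\delta$. Finally, for detectable retarded systems we determine the best gain of finite-dimensional linear time-invariant estimators. Both these and the observers of Wu, Shivakumar, Peet and Hua can miss $\gamma^\star$ by an arbitrarily large factor.

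## I. Introduction

An observer reconstructs unmeasured signals from partial and noisy measurements. For Ordinary Differential Equations (ODEs), an LMI determines the smallest worst-case estimation error. We ask for a similarly exact condition for the Delay-Differential Equation (DDE)

$$
\begin{aligned}
\dot x(t)&=\sum_{i=0}^K\big(A_ix(t-\tau_i)+B_iw(t-\tau_i)\big),\\
z(t)&=\sum_{i=0}^K\big(C_{1i}x(t-\tau_i)+D_{1i}w(t-\tau_i)\big),\\
y(t)&=\sum_{i=0}^K\big(C_{2i}x(t-\tau_i)+D_{2i}w(t-\tau_i)\big).
\end{aligned}\tag{1}
$$

Here $x(t)\in\mathbb R^n$ is the state, $w$ is the disturbance, $y$ is measured, and $z$ is to be estimated. Time is scaled so that $0=\tau_0<\tau_1<\dots<\tau_K=1$.

Early LMI designs used a DDE as the observer [2]. Peet and Gu [3] also corrected the estimate of the history. Wu, Shivakumar, Peet and Hua [1] extended this approach to the whole class (1), using a Partial Integral Equation (PIE) representation; see also [4]. The main theorem of [1] gives a convex operator inequality which is sufficient for a gain bound. Later work includes $H_2$ estimation for PIEs [5] and sufficient conditions for general distributed delays with undelayed disturbances [6].

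Exact results are known for related problems. Legendre-based LMIs are necessary for stability with one delay [7]. Riccati methods solve regular $H_\infty$ problems with input and output delays [8], [9]. Model matching with purely almost periodic data is characterized by operators on Besicovitch spaces [10]. To our knowledge, however, no exact LMI synthesis is available for (1). One obstacle is the delayed feedthrough $D_{1i},D_{2i}$, whose effect persists at arbitrarily high frequencies. Because of it, the condition of [1] can be conservative at every polynomial degree.

This paper makes three contributions.

1. We give a sequence of LMIs which is necessary and sufficient for detectability together with $\gamma>\gamma^\star$ (Theorems 2 and 4). It requires neither commensurate delays nor a rank condition on the noise. It also covers neutral and differential-difference systems.
2. For detectable systems we bound the error at level $N$ explicitly. For regular ones the error in $\gamma^2$ is $O(1/N)$. The main matrix inequality has order $O(N^{d+3}\log N)$, where $d\le K$ is the dimension of the rational span of the delays.
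3. For detectable systems (1), we compute the optimum over finite-dimensional Linear Time-Invariant (LTI) estimators and bound from below every gain certified by [1] (Theorem 5).

Several ideas are borrowed. Reducing estimation to a positivity condition is the idea of Leech's theorem [11]. Our observer adapts the "lurking isometry" realization [12] and copies the channels of the plant, as in gain scheduling [13]. The Jensen and Wirtinger inequalities are standard in delay analysis [14], [15]. The necessity proof adapts Dritschel's rescaling of coefficients for positive trigonometric polynomials [16] and the IMS localization formula [17]. The main new ingredient is Lemma 3, which shows that these two inequalities give a complete certificate on suitable grids, with an explicit margin.

### A. Notation

A *signal* is a locally square integrable function on $\mathbb R$ which vanishes for $t<0$. We write $\|g\|_T^2=\int_0^T|g|^2dt$ and $|a|_X^2=a^TXa$. The Laplace variable is $\lambda$, the imaginary unit is $\jmath$, and $\overline{\mathbb C}_+=\{\operatorname{Re}\lambda\ge0\}$. For matrices $A_i$ we put $A(\lambda)=\sum_iA_ie^{-\lambda\tau_i}$, and similarly for other letters.

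A transfer function is *stable* if it is bounded and analytic on $\operatorname{Re}\lambda>-\beta$ for some $\beta>0$. Every $H\in H_\infty$ acts causally on signals, with $\|Hg\|_T\le\|H\|_\infty\|g\|_T$. A quadratic form $S(\cdot)$ is identified with its symmetric bilinear form $S(\cdot,\cdot)$ and, if bounded, with its operator.

## II. Channel Representation of Time-Delay Systems

In this section we define the estimation problem and describe the history of the system by finitely many signals.

### A. A General Class of Systems

A *trajectory* is any signal $\xi=\operatorname{col}(x,\dot x,v,w)$, with values in $\mathbb R^m$, such that $x$ is locally absolutely continuous on $\mathbb R$. The optional block $v$ contains algebraic or difference variables. Define

$$
\begin{bmatrix}f(t)\\y(t)\\z(t)\end{bmatrix}=\sum_{i=0}^K\begin{bmatrix}F_i\\Y_i\\Z_i\end{bmatrix}\xi(t-\tau_i),\qquad R_i:=\begin{bmatrix}F_i\\Y_i\end{bmatrix}.\tag{2}
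$$

The nominal dynamics are $f=0$, so $f$ is a process perturbation. System (1) is the case in which $v$ is absent and $f$ is the difference of the two sides of the state equation.

An *estimator* is any causal map $\mathcal E$ between signals. It *achieves* $(\gamma,h)$, where $\gamma,h\ge0$, if

$$
\|\mathcal E(y+\nu)-z\|_T\le\gamma\|w\|_T+h\|(f,\nu)\|_T\tag{3}
$$

for all trajectories, all signals $\nu$ and all $T$. Let $\gamma^\star$ be the infimum of those $\gamma$ for which some estimator achieves $(\gamma,h)$ with some finite $h$. Finiteness of $h$ expresses stability of the estimation error. For (1), condition (3) is equivalent to the usual infinite-horizon bound, because $w,f,\nu$ can be set to zero after time $T$.

The system is *detectable* if there is $\mu>0$ such that, for all trajectories and all $T$,

$$
\|\xi\|_T^2\le\mu\big(\|w\|_T^2+\|(f,y)\|_T^2\big).\tag{4}
$$

For (1) this is the Hautus condition; see Lemma 6 in the Appendix.

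Let $\Xi(\lambda)=\operatorname{diag}\big(\operatorname{col}(I_n,\lambda I_n)/(\lambda+1),\,I\big)$, which maps $(\dot x+x,v,w)$ to $\xi$. The system is *regular* if there is $c_0>0$ such that

$$
(R\Xi)(\jmath\omega)\,(R\Xi)(\jmath\omega)^*\succeq c_0I\quad\text{for all }\omega\in\mathbb R.\tag{5}
$$

For (1), this holds if $\begin{bmatrix}\lambda I-A&-B\\C_2&D_2\end{bmatrix}$ has full row rank on the imaginary axis and $D_2D_2^*$ is uniformly positive definite there. Regularity is needed only in Theorem 4(c).

### B. Representing the History by Channels

Fix $\alpha>0$ and a *grid*, meaning a finite set $\Gamma\subset(-\infty,0]$ which contains every $-\tau_i$. Put $L=-\min\Gamma$. The intervals between consecutive grid points are *cells*. The weighted history of a trajectory is

$$
\psi(t,s)=e^{\alpha s}\operatorname{col}(x,\dot x+\alpha x,v,w)(t+s),\qquad s\in[-L,0].
$$

It satisfies $\partial_t\psi=\psi'-\alpha\psi$, where the prime denotes $\partial_s$. It lies in the closed subspace

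$$
\mathcal X=\{\operatorname{col}(p,p',u):p\in H^1([-L,0];\mathbb R^n),\ u\in L_2\}
$$

of $\mathcal H=L_2([-L,0];\mathbb R^m)$. The corresponding blocks of a general element of $\mathcal H$ are written $\psi_1,\psi_2,\psi_3$.

Let $\zeta=\zeta(\psi)$ list the values $\psi(s)$ for $s\in\Gamma$ and the integrals of $p$ and $u$ over all cells. Let $\eta$ be the subvector containing the values $p(s)$ and those integrals. By Hermite interpolation and the addition of bump functions, $\zeta$ takes every value as $\psi$ ranges over the smooth elements of $\mathcal X$.

The integral of $\psi$ between two grid points is linear in $\eta$. Hence $\dot\eta:=\eta(\psi')-\alpha\eta(\psi)$ is linear in $\zeta$.

A *channel* is one of the following pairs $(a,b)$ of linear functions of $\zeta$.

- **Integrator.** Put $a=\dot\eta+\eta$ and $b=\dot\eta-\eta$.
- **Delay**, one for each $s\in\Gamma$. Put $a=\psi(0)$ and $b=e^{-\alpha s}\psi(s)$.
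- **Jensen**, one for each distance $\ell>0$ between grid points. For $\sigma\in[-\ell,0]$, let $g(\sigma)$ stack the vectors $\psi(s+\sigma)$ over *all* $s$ with $s,s-\ell\in\Gamma$. Let $\bar g$ be its mean. Put
$$a=g(0)-\bar g,\qquad b=g(-\ell)-\bar g,\qquad S_X(\psi)=\int_{-\ell}^0|g-\bar g|_X^2.$$
- **Wirtinger**, one for each interval $[s-\ell,s]$ with endpoints in $\Gamma$. Let $\bar p$ be the mean of $p$ on it, and let $c=\frac12(p(s)+p(s-\ell))$. Put
$$a=p'(s)+\tfrac{\pi^2}{2\ell}(\bar p-c),\qquad b=p'(s-\ell)-\tfrac{\pi^2}{2\ell}(\bar p-c),$$
$$S_X(\psi)=\int_{s-\ell}^s\Big(|p'|_X^2-\tfrac{\pi^2}{\ell^2}|p-c|_X^2\Big).$$

We call $S_X$ the *storage* of the channel with weight $X\succeq0$. For a quadratic form $S$ and smooth $\psi\in\mathcal X$, define $\partial S(\psi)=2S(\psi,\psi')$.

**Lemma 1.** *Every channel has a stable scalar transfer function $\Delta$, with $\|\Delta\|_\infty\le1$, such that $b=\Delta a$ along every trajectory. For Jensen and Wirtinger channels, $S_X\ge0$ and*

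$$
\partial S_X=|a|_X^2-|b|_X^2.\tag{6}
$$

*Proof.* For the first two types, $\Delta=(\lambda-1)/(\lambda+1)$ and $\Delta=e^{\lambda s}$.

For a Jensen channel, $\partial S_X=2\int(g-\bar g)^TXg'$, which gives (6). For a Wirtinger channel, $p-c$ has opposite values at the two endpoints. Therefore

$$
\partial S_X=|p'(s)|_X^2-|p'(s-\ell)|_X^2+\tfrac{\pi^2}{\ell}(\bar p-c)^TX\big(p'(s)+p'(s-\ell)\big),
$$

which is (6). The antiperiodic extension of $p-c$ has only odd multiples of $\pi/\ell$ as frequencies, so $S_X\ge0$ by Parseval's identity. In the scalar case with $X=1$, equality requires $p-c\in\operatorname{span}\{e^{\pm\jmath\pi\sigma/\ell}\}$.

Both types can be written as

$$
a=g(0)+\int_0^1k(\theta)g(-\ell\theta)d\theta,\qquad b=g(-\ell)+\int_0^1k(1-\theta)g(-\ell\theta)d\theta.\tag{7}
$$

For Jensen, $k=-1$. For Wirtinger, $g(\sigma)=p'(s+\sigma)$ and $k(\theta)=\frac{\pi^2}{2}(\theta-\frac12)$, by integration by parts. Along a trajectory, $g(t,\sigma)=e^{\alpha\sigma}g(t+\sigma,0)$. Thus $a$ and $b$ are the images of $g(\cdot,0)$ under entire transfer functions $\hat a,\hat b$, obtained by inserting $g(\sigma)=e^{(\lambda+\alpha)\sigma}$ in (7).

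Apply the Hermitian scalar version of (6) to this exponential, taking $p=g/(\lambda+\alpha)$ in the Wirtinger case. For $\operatorname{Re}\lambda>-\alpha$ this gives

$$
|\hat a(\lambda)|^2-|\hat b(\lambda)|^2=2\operatorname{Re}(\lambda+\alpha)\,S_{X=1}>0 .
$$

Hence $\Delta=\hat b/\hat a$ is analytic and bounded by one on that half-plane. ∎

Stack all the channels. We obtain constant matrices such that, along every trajectory,

$$
\mathbf B\zeta=\mathbf\Delta\,\mathbf A\zeta,\qquad w=\mathbf W\zeta,\quad f=\mathbf F\zeta,\quad y=\mathbf Y\zeta,\quad z=\mathbf Z\zeta.\tag{8}
$$

Here $\mathbf A\zeta$ and $\mathbf B\zeta$ list the vectors $a$ and $b$, and $\mathbf\Delta$ has one diagonal block $\Delta I$ per channel. A *weight* is a matrix $X\succeq0$ with the same block-diagonal structure. Its square root commutes with $\mathbf\Delta$.

## III. Estimation in the Channel Representation

Given a weight $X$ and scalars $\gamma>0$ and $\rho\ge0$, define

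$$
M=\mathbf B^TX\mathbf B+\gamma^2\mathbf W^T\mathbf W+\rho(\mathbf F^T\mathbf F+\mathbf Y^T\mathbf Y).
$$

The observer, driven by the perturbed measurement $y+\nu$, is

$$
M\hat\zeta=\mathbf B^TX\hat b+\rho\mathbf Y^T(y+\nu),\qquad \hat b=\mathbf\Delta\,\mathbf A\hat\zeta,\qquad \hat z=\mathbf Z\hat\zeta.\tag{9}
$$

At each time, $\hat\zeta$ is a weighted least-squares fit to the measurement, to the channel outputs $\hat b$, and to the nominal values $w=0$ and $f=0$.

**Theorem 2.** *Suppose there exist a weight $X$ and scalars $\gamma>0$, $\rho\ge0$ such that*

$$
M\succ\mathbf A^TX\mathbf A+\mathbf Z^T\mathbf Z.\tag{10}
$$

*Then (9) has a unique solution and defines a stable estimator, which achieves $(\vartheta\gamma,\sqrt\rho)$ for some $\vartheta<1$. The error $e=\zeta-\hat\zeta$ is the image of $(w,f,\nu)$ under a stable transfer function, and the system is detectable.*

*Proof.* Choose $\vartheta\in(0,1)$ with $\mathbf A^TX\mathbf A+\mathbf Z^T\mathbf Z\preceq\vartheta^2M$. In the variable $M^{1/2}\hat\zeta$, the loop in (9) has transfer function

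$$
(X^{1/2}\mathbf BM^{-1/2})^T\,\mathbf\Delta(\lambda)\,(X^{1/2}\mathbf AM^{-1/2}),
$$

whose norm is at most $\vartheta\|\mathbf\Delta(\lambda)\|$. The loop is therefore a strict contraction on every finite horizon, which gives existence and uniqueness. By Cauchy's estimate, $\mathbf\Delta$ is Lipschitz on a half-plane $\operatorname{Re}\lambda>-\beta$. After decreasing $\beta$, the loop gain stays uniformly below one there. The closed loop is thus stable.

By (8), $M\zeta=\mathbf B^TX\mathbf\Delta\mathbf A\zeta+\gamma^2\mathbf W^Tw+\rho\mathbf F^Tf+\rho\mathbf Y^Ty$. Subtracting (9) gives

$$
Me=\mathbf B^TX\mathbf\Delta\mathbf Ae+\gamma^2\mathbf W^Tw+\rho\mathbf F^Tf-\rho\mathbf Y^T\nu,\tag{11}
$$

which has the same stable loop. We estimate its solution for arbitrary signals $w,f,\nu$. Put

$$
\Phi=\operatorname{col}(X^{1/2}\mathbf B,\gamma\mathbf W,\sqrt\rho\,\mathbf F,\sqrt\rho\,\mathbf Y),\qquad
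g=\operatorname{col}(\mathbf\Delta X^{1/2}\mathbf Ae,\gamma w,\sqrt\rho f,-\sqrt\rho\,\nu).
$$

Then $M=\Phi^T\Phi$, and (11) reads $\Phi^T\Phi e=\Phi^Tg$. So $\Phi e$ is an orthogonal projection of $g$. Writing $\mathcal J=\gamma^2\|w\|_T^2+\rho\|(f,\nu)\|_T^2$, we obtain

$$
\|M^{1/2}e\|_T^2\le\|X^{1/2}\mathbf Ae\|_T^2+\mathcal J .
$$

Also $\|X^{1/2}\mathbf Ae\|_T^2+\|\mathbf Ze\|_T^2\le\vartheta^2\|M^{1/2}e\|_T^2$. Combining the two inequalities gives

$$
\|\mathbf Ze\|_T^2\le\vartheta^2\mathcal J,\qquad(1-\vartheta^2)\|M^{1/2}e\|_T^2\le\mathcal J.\tag{12}
$$

The first bound is the gain estimate, since $\mathbf Ze=z-\hat z$. If $\nu=-y$, then $\hat\zeta=0$ and $e=\zeta$. Since $\xi(t)$ is linear in $\zeta(t)$, the second bound then gives (4). ∎

Condition (10) is an LMI in $(X,\rho,\gamma^2)$, and it can be used with any grid.

## IV. Optimal Estimation of Time-Delay Systems

We now choose grids for which Theorem 2 has a converse.

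### A. A Complete Sequence of Grids

For an integer $N\ge2$, define

$$
\begin{gathered}
\varepsilon=\alpha=N^{-2},\qquad L=1+\lceil N^2\ln(5N)\rceil,\qquad\Gamma=\Omega_{3N}\cap[-L,0],\\
\Omega_k=\Big\{n_0\varepsilon+\sum_{i=1}^Kn_i\tau_i:\ n_0,\dots,n_K\in\mathbb Z,\ |n_1|,\dots,|n_K|\le k\Big\}.
\end{gathered}\tag{13}
$$

We call this choice *level $N$*. Let $\gamma_N$ be the infimum of the $\gamma>0$ for which (10) is feasible at level $N$. The following lemma is proved in the Appendix.

**Lemma 3.** *Suppose $Q_{ij}=Q_{ji}^T$ and $\sum_{i,j=0}^K\|Q_{ij}\|\le1$. Let $q(t)=\sum_{i,j}\xi(t-\tau_i)^TQ_{ij}\xi(t-\tau_j)$, and suppose that*

$$
\int_0^Tq(t)\,dt\ge200N^{-2}\|\xi\|_T^2\tag{14}
$$

*for all trajectories and all $T$. Then at level $N$ there is a weight $X$ such that $q-|\mathbf A\zeta|_X^2+|\mathbf B\zeta|_X^2$ is a positive definite quadratic form in $\zeta$.*

### B. Applying Lemma 3 to Observer Design

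Put $c_1=\max\{1,(\sum_i\|R_i\|)^2,(\sum_i\|Z_i\|)^2\}$. Our main result is as follows.

**Theorem 4.** *Consider any system (2).*

*(a) For $\gamma>0$, the LMI (10) is feasible at some level if and only if the system is detectable and $\gamma>\gamma^\star$. It is then feasible at all sufficiently large levels.*

*(b) Suppose (4) holds and some estimator achieves $(\gamma_0,h)$. Let $C=800\mu c_1$. Then, whenever $N^2\ge C$,*

$$
(\gamma^\star)^2\le\gamma_N^2\le\gamma_0^2+\frac{(C+1)(1+\gamma_0^2+h^2)}{N}.\tag{15}
$$

*(c) Suppose (4) and (5) hold. Then $\gamma^\star<\infty$, and (15) holds for $N^2\ge C$ with $\gamma_0=\gamma^\star$ and $h=(\sqrt{c_1}+\gamma^\star)/\sqrt{c_0}$.*

*(d) At level $N$, inequality (10) has order at most $2m|\Gamma|$ and $O(m^2|\Gamma|^3)$ scalar unknowns, where $|\Gamma|\le(N^2L+1)(6N+1)^{K-1}$. For fixed delays whose rational span has dimension $d$, we have $|\Gamma|=O(N^{d+3}\log N)$.*

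*Proof.* Theorem 2 gives the "only if" part of (a) and the bound $\gamma_N\ge\gamma^\star$.

For (b), taking $\xi=0$ and $\nu=0$ in (3) gives $\mathcal E(0)=0$. Taking $\nu=-y$ then gives

$$
\|z\|_T\le\gamma_0\|w\|_T+h\|(f,y)\|_T\tag{16}
$$

for all trajectories. We derive (15) from (4) and (16) alone. Put $\Theta=1+\gamma_0^2+h^2$ and $\delta=C\Theta/N$, and let

$$
\gamma^2=(1+\tfrac1N)\gamma_0^2+\delta,\qquad\rho=(1+N)h^2+\delta,\qquad q=\gamma^2|w|^2+\rho|(f,y)|^2-|z|^2.
$$

By (16), Young's inequality and (4), we have $\int_0^Tq\ge(\delta/\mu)\|\xi\|_T^2$. The coefficients of $q$ satisfy

$$
\sum_{i,j}\|Q_{ij}\|\le c_1(1+\gamma^2+\rho)\le\kappa:=2c_1(N\Theta+\delta).
$$

If $N^2\ge C$, then $200\mu\kappa/N^2=\frac C2(\Theta/N+\delta/N^2)\le\delta$. So Lemma 3 applies to $q/\kappa$. Multiplying the resulting weight by $\kappa$ gives (10), which proves (b).

To finish (a), choose an achieved pair $(\gamma_0,h)$ with $\gamma_0<\gamma$. By (15), $\gamma_N<\gamma$ for all large $N$, and increasing $\gamma$ preserves feasibility.

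For (c), condition (4) implies (16) with $\gamma_0=h=\sqrt{c_1\mu}$. Hence (15) gives $\gamma^\star<\infty$. Fix $\gamma>\gamma^\star$ and a solution of (10). Equation (11) defines stable $H_1,H_2$ with

$$
\mathbf Ze=H_1w+H_2\operatorname{col}(f,-\nu),
$$

and $\|H_1\|_\infty\le\gamma$ by (12). Taking $\nu=-y$ shows that $z=H_1w+H_2\operatorname{col}(f,y)$ along every trajectory. Since $(\dot x+x,v,w)$ is an arbitrary signal,

$$
H_2R\,\Xi=Z\,\Xi-H_1\begin{bmatrix}0&0&I\end{bmatrix}.
$$

We have $\|\Xi(\jmath\omega)\|=1$, so (5) gives $\|H_2\|_\infty\le(\sqrt{c_1}+\gamma)/\sqrt{c_0}$. Thus (16) holds with $\gamma_0=\gamma$ and this value of $h$. Letting $\gamma\downarrow\gamma^\star$ in (16) proves (c).

For (d), there are at most $|\Gamma|^2$ intervals with endpoints in $\Gamma$, and at most $|\Gamma|$ of any one length. This bounds the number of unknowns. Since $\tau_K=1\in\varepsilon\mathbb Z$, the set $\Omega_{3N}$ consists of at most $(6N+1)^{K-1}$ cosets of $\varepsilon\mathbb Z$. Each has at most $N^2L+1$ points in $[-L,0]$. Finally, the delays generate a subgroup of $\mathbb R/\mathbb Z$ of rank $d-1$, so only $O(N^{d-1})$ cosets occur. ∎

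The bound (15) involves no Diophantine condition on the delays.

### C. Comparison with Finite-Dimensional and PIE Observers

For system (1), the observer of [1] is

$$
\begin{aligned}
\dot{\hat x}&=A_0\hat x+\sum_{i\ge1}\begin{bmatrix}A_i&B_i\end{bmatrix}\hat\phi_i(t,-1)+L_1(\hat y-y),\\
\partial_t\hat\phi_i&=\tau_i^{-1}\partial_s\hat\phi_i+L_{2i}(s)(\hat y-y),\qquad\hat\phi_i(t,0)=\operatorname{col}(\hat x,0),
\end{aligned}\tag{17}
$$

with $L_{2i}\in L_2[-1,0]$. The outputs $\hat z$ and $\hat y$ are $C_{k0}\hat x+\sum_{i\ge1}[C_{ki}\ \ D_{ki}]\hat\phi_i(t,-1)$ for $k=1,2$, respectively.

In the notation of [1], the unforced error obeys $\mathcal T\dot{\mathbf e}=(\mathcal A+\mathcal L\mathcal C_2)\mathbf e$. Theorem 3 of [1] deduces $\|\hat z-z\|_{L_2}\le\gamma\|w\|_{L_2}$, for $w\in H^1$ with $w(0)=0$, from a strict operator inequality. Its last diagonal block is

$$
\mathcal T^*\mathcal P(\mathcal A+\mathcal L\mathcal C_2)+(\mathcal A+\mathcal L\mathcal C_2)^*\mathcal P\mathcal T<0,\tag{18}
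$$

with $\mathcal P$ coercive. For a constant matrix $D$, define

$$
\gamma_{\rm hf}(D)=\sup_{\omega\in\mathbb R}\|D_1(\jmath\omega)-D\,D_2(\jmath\omega)\|.
$$

**Theorem 5.** *Consider system (1).*

*(a) Suppose it is detectable. Among finite-dimensional LTI estimators with feedthrough $D$, the infimum of the $\gamma$ achieved with some finite $h$ is exactly $\max\{\gamma^\star,\gamma_{\rm hf}(D)\}$.*

*(b) Suppose $\gamma$ is certified by Theorem 3 of [1]. Then the system is detectable and $\gamma\ge\max\{\gamma^\star,\gamma_{\rm hf}(0)\}$.*

*Proof.* Put $P_k=C_k(\lambda)(\lambda I-A(\lambda))^{-1}$. An estimator with transfer function $H$ has error $H\nu+E_ff+E_ww$, where

$$
E_f=HP_2-P_1,\qquad E_w=E_fB+HD_2-D_1.
$$

It achieves $(\gamma,h)$ for some $h$ exactly when $H,E_f\in H_\infty$ and $\|E_w\|_\infty\le\gamma$.

By Dirichlet's approximation theorem there are frequencies $\omega_k\to\infty$ with $e^{\jmath\omega_k\tau_i}\to1$ for every $i$. Suppose $H(\jmath\omega)\to D$ as $|\omega|\to\infty$. Then $E_w(\jmath(\omega+\omega_k))\to(DD_2-D_1)(\jmath\omega)$ for every $\omega$. So any gain achieved by $H$ satisfies

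$$
\gamma\ge\max\{\gamma^\star,\gamma_{\rm hf}(D)\}.\tag{19}
$$

For the converse in (a), we use a peak-function argument familiar from the theory of M-ideals [18]. Let $\gamma$ exceed the right side of (19), and let $H$ be a stable estimator with gain at most $\gamma$, given by Theorems 2 and 4.

The function $\det(\lambda I-A(\lambda))$ has finitely many zeros in $\overline{\mathbb C}_+$. Let $r$ be a stable real rational function with exactly these zeros, counted with multiplicity, and with $r(\infty)=1$. Then $rP_2\in H_\infty$. Hermite interpolation by a polynomial in $1/(\lambda+1)$ gives a stable real rational $H_0$ with $H_0(\infty)=D$ such that $Q_0=(H-H_0)/r$ is analytic and bounded on $\overline{\mathbb C}_+$.

For each $Q\in H_\infty$, the estimator $H_0+rQ=H+r(Q-Q_0)$ has $E_f\in H_\infty$. Its error $E_w[Q]$ is affine and norm-continuous in $Q$. Let $\varphi(\lambda)=(1+(\delta\lambda)^\theta)^{-1}$, with $\delta>0$ and $0<\theta<1$. On the imaginary axis,

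$$
E_w[\varphi Q_0]=\varphi E_w[Q_0]+(1-\varphi)E_w[0],\qquad|\varphi|+|1-\varphi|\le\sec(\pi\theta/4).
$$

We have $\|E_w[Q_0]\|_\infty\le\gamma$, and $\|E_w[0](\jmath\omega)\|\le\gamma$ outside a bounded interval. On that interval, $\varphi\to1$ uniformly as $\delta\to0$. Therefore

$$
\limsup_{\delta\to0}\|E_w[\varphi Q_0]\|_\infty\le\gamma\sec(\pi\theta/4).
$$

The function $\varphi Q_0\in H_\infty$ is continuous on $\overline{\mathbb C}_+$ and vanishes at infinity. Since polynomials are dense in the disc algebra, it is a uniform limit of stable, strictly proper, real rational functions. Letting $\theta\to0$ proves (a).

For (b), let $\iota=\hat y-y-\nu$. Solving the transport equations in (17) gives, in the Laplace domain,

$$
\hat\phi_i(-1)=e^{-\lambda\tau_i}\operatorname{col}(\hat x,0)+\Big(\tau_i\int_{-1}^0e^{-\lambda\tau_i(1+s)}L_{2i}(s)ds\Big)\iota .
$$

By the Riemann–Lebesgue lemma, there are thus entire functions $G_x,G_y,G_z$, vanishing at infinity in $\overline{\mathbb C}_+$, such that

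$$
\underbrace{\begin{bmatrix}\lambda I-A&-L_1-G_x\\-C_2&I-G_y\end{bmatrix}}_{\Psi(\lambda)}\begin{bmatrix}\hat x-x\\\iota\end{bmatrix}=-\begin{bmatrix}Bw+f\\D_2w+\nu\end{bmatrix}
$$

and $\hat z-z=C_1(\hat x-x)+G_z\iota-D_1w$.

A null vector of $\Psi(\lambda)$ yields $\mathbf e\ne0$ with $(\mathcal A+\mathcal L\mathcal C_2)\mathbf e=\lambda\mathcal T\mathbf e$. By (18), this forces $\operatorname{Re}\lambda<0$. So $\Psi$ is invertible on $\overline{\mathbb C}_+$, and its first block column gives detectability by Lemma 6. Moreover, $\Psi^{-1}\to\operatorname{diag}(0,I)$ at infinity in $\overline{\mathbb C}_+$, so $\Psi^{-1}\in H_\infty$.

The gain bound of [1] extends by density to all $w\in L_2$. Hence the observer achieves $(\gamma,h)$ for some $h$. Its transfer function $-[C_1\ \ G_z]\Psi^{-1}\operatorname{col}(0,I)$ tends to zero, and (19) applies with $D=0$. ∎

## V. Implementation and Examples

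To design an observer, choose $\Gamma$ and $\alpha$, assemble (8), and minimize $\gamma^2$ subject to (10).

Each Jensen or Wirtinger channel is implemented from (7), with $g(t,\sigma)=e^{\alpha\sigma}g(t+\sigma,0)$. The first equation is a finite-memory Volterra equation for $g(\cdot,0)$, and the second gives the output. The proof of Lemma 1 shows that the characteristic function of this Volterra equation has no zeros in $\operatorname{Re}\lambda>-\alpha$. It also tends to one at infinity there, so the realization has no unstable cancellation.

The examples below are solved analytically. Both are detectable and regular.

*Example 1.* For $0<\delta<1$, consider

$$
\dot x=-x+w_1,\qquad y=x+w_1+\delta w_2,\qquad z(t)=x(t-1)+w_1(t-1).
$$

The estimator $\hat z(t)=y(t-1)$ achieves $(\delta,1)$, so $\lim_N\gamma_N=\gamma^\star\le\delta$. However, $\gamma_{\rm hf}(D)\ge\sup_\omega|e^{-\jmath\omega}-D|\ge1$ for every $D$. By Theorem 5, every gain certified by [1] exceeds the optimum by a factor of at least $1/\delta$. The same holds for every finite-dimensional LTI estimator, including those designed from Padé approximations.

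*Example 2.* Let $\tau\in(0,1)$ be irrational, and consider a sensor with two echoes:

$$
\dot x=-x,\qquad z=w,\qquad y(t)=w(t)+\tfrac13w(t-\tau)+\tfrac13w(t-1).
$$

The recursion $\hat z(t)=y(t)-\frac13\hat z(t-\tau)-\frac13\hat z(t-1)$ achieves $(0,3)$, so $\gamma_N\to0$. By Kronecker's theorem, $\gamma_{\rm hf}(D)=|1-D|+\frac23|D|$. The finite-dimensional optimum is therefore $2/3$, and the condition of [1] cannot certify a gain below $1$.

## VI. Conclusion

We have given a sequence of LMIs which converges to the optimal $H_\infty$ estimation gain of every detectable system (2). Each feasible point defines a stable observer with finitely many integrators, delays and finite-window convolutions. For a fixed detectable regular system, the required LMI size is polynomial in the inverse accuracy.

The results assume that the delays are known exactly. The grids (13) are designed for the proof and are far too large for direct computation. Theorem 2 remains valid on small grids, whose performance we have not tested numerically.

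## Appendix

### A. Proof of Lemma 3

We construct a form on $\mathcal H$, split it exactly into channel storages and a positive definite form in $\eta$, and then apply $\partial$. Unless stated otherwise, function norms are $L_2$ norms on $[-L,0]$.

Since $\int_0^Tq\le\|\xi\|_T^2$, condition (14) forces $\varepsilon\le1/200$. The sets $\Omega_k$ are symmetric and locally finite, contain $\mathbb Z$, and satisfy $\Omega_k+\Omega_l\subset\Omega_{k+l}$. Also $\tau_i-\tau_j\in\Omega_1$.

**Step 1: A coercive form on the window.** We have $\xi(t-\tau_i)=J_i\psi(t,-\tau_i)$, where $J_i\psi=e^{\varepsilon\tau_i}\operatorname{col}(\psi_1,\psi_2-\varepsilon\psi_1,\psi_3)$. Thus $\|J_i-I\|\le e^{2\varepsilon}-1$. Put $\tilde Q_{ij}=J_i^TQ_{ij}J_j$. Then

$$
\sum\|\tilde Q_{ij}-Q_{ij}\|\le e^{4\varepsilon}-1\le5\varepsilon,\qquad\sum\|\tilde Q_{ij}\|\le2.
$$

Define $\tilde q_\psi(s)=\sum_{i,j}\psi(s-\tau_i)^T\tilde Q_{ij}\psi(s-\tau_j)$, so that $q=\tilde q_\psi(0)$ as a form in $\zeta$. On $\mathcal H$, let

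$$
V(\psi)=\int_{1-L}^0\tilde q_\psi(s)ds+8\int_{-L}^{1-L}|\psi|^2.
$$

Then $\|V\|\le10$. We claim that

$$
V(\psi)\ge195\varepsilon\|\psi\|^2\tag{20}
$$

on $\mathcal X$, and also on $\mathcal X_0=\{\psi\in\mathcal H:\psi_1=0\}$.

Let $\psi\in\mathcal X$. Extend it to $(-\infty,0]$ by making $p$ linear on $[-L-1,-L]$ and zero further left, and by extending $u$ by zero. The result is a translate of an initial part of a trajectory. By (14) and the bound on $\tilde Q_{ij}-Q_{ij}$, we get $\int_{-\infty}^0\tilde q_\psi\ge195\varepsilon\|\psi\|^2$.

The added part has squared norm $\frac43|p(-L)|^2\le\frac83\int_{-L}^{1-L}|\psi|^2$. Hence

$$
\int_{-\infty}^{1-L}\tilde q_\psi\le2\int_{-\infty}^{1-L}|\psi|^2\le8\int_{-L}^{1-L}|\psi|^2,
$$

which proves (20) on $\mathcal X$.

Next let $\psi\in\mathcal X_0$ be smooth. The choice $p=e^{\jmath\omega s}\psi_2/(\jmath\omega)$, $u=e^{\jmath\omega s}\psi_3$ gives an element $e^{\jmath\omega s}\psi+O(1/\omega)$ of the complexification of $\mathcal X$. Apply the Hermitian version of (20), and let $\omega\to\infty$ along a sequence with $e^{\jmath\omega\tau_i}\to1$ for all $i$. This proves (20) for $\psi$, and density gives it on $\mathcal X_0$.

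The form $V-195\varepsilon I$ has norm at most $11$. Comparing its values at $\psi$ and at the orthogonal projection of $\psi$ onto $\mathcal Y$ gives

$$
V(\psi)\ge195\varepsilon\|\psi\|^2-22\|\psi\|\operatorname{dist}(\psi,\mathcal Y),\qquad\psi\in\mathcal H,\quad\mathcal Y\in\{\mathcal X,\mathcal X_0\}.\tag{21}
$$

**Step 2: A sum of squares with finitely many shifts.** Define

$$
G(\psi)=V(\psi)+\varepsilon^{-1}\|\psi_1\|^2-30\varepsilon\|\psi\|^2=\int_{1-L}^0\tilde q_\psi+\int_{-L}^0\psi^T\Upsilon\psi,
$$

where the matrix $\Upsilon(s)$ is constant except for a jump at $1-L$. Since $22\|\psi\|\|\psi_1\|\le121\varepsilon\|\psi\|^2+\varepsilon^{-1}\|\psi_1\|^2$, inequality (21) with $\mathcal Y=\mathcal X_0$ gives $G\succeq44\varepsilon I$ on all of $\mathcal H$.

For $\mathbf n\in\mathbb Z^K$, let $\varphi_0(\mathbf n)=N^{-K/2}\prod_i\cos(\pi n_i/2N)$ if all $|n_i|\le N$, and let $\varphi_0(\mathbf n)=0$ otherwise. This is a unit vector in $\ell_2(\mathbb Z^K)$. Its inner product with a unit shift in one coordinate is $\cos(\pi/2N)$. With unit shifts in two distinct coordinates it is $\cos^2(\pi/2N)$. For $r\in\mathbb R$, put

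$$
\varphi(r)=\Big(\sum_{\mathbf n:\ \sum n_i\tau_i=r}\varphi_0(\mathbf n)^2\Big)^{1/2},\qquad\beta_{ij}=\sum_r\varphi(r)\varphi(r+\tau_i-\tau_j).
$$

The support $\mathcal B$ of $\varphi$ is a finite subset of $\Omega_N$, and $\sum_r\varphi(r)^2=1$. The Cauchy–Schwarz inequality gives $\cos^2(\pi/2N)\le\beta_{ij}\le1$.

Let $G^\circ$ be $G$ with each $\tilde Q_{ij}$ replaced by $\tilde Q_{ij}/\beta_{ij}$. Then $\|G^\circ-G\|\le2\tan^2(\pi/2N)\le8\varepsilon$, so $G^\circ\succeq0$. For a finitely supported function $\chi$ on $[-L,0]$, define the discrete form

$$
G^\#(\chi)=\sum_{s\in[1-L,0]}\sum_{i,j}\beta_{ij}^{-1}\chi(s-\tau_i)^T\tilde Q_{ij}\chi(s-\tau_j)+\sum_s\chi(s)^T\Upsilon(s)\chi(s).
$$

If the support of $\chi$ avoids $\Omega_1$, then for all small $\delta>0$,

$$
G^\#(\chi)=G^\circ\Big(\delta^{-1/2}\sum_s\chi(s)\mathbf 1_{[s,s+\delta]}\Big)\ge0.\tag{22}
$$

Given $\psi\in\mathcal H$, let $\chi_\sigma(s)=\varphi(s-\sigma)\psi(s)$. In the $(i,j)$ term of $G^\#(\chi_\sigma)$, write $s=\sigma+r+\tau_i$ with $r\in\mathcal B$ and integrate over $\sigma$. This produces the factor $\beta_{ij}$, which cancels $\beta_{ij}^{-1}$. The $\Upsilon$ term receives the factor $\sum_r\varphi(r)^2=1$. Consequently $G(\psi)=\int_{\mathbb R}G^\#(\chi_\sigma)d\sigma$.

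Let $I$ be an open interval between consecutive points of $\Omega_{2N}$. For $\sigma\in I$, the set $\sigma+\mathcal B$ avoids $\Omega_N$, and hence avoids $\Omega_1$. So the conditions $\sigma+r\in[-L,0]$, $\sigma+r\le1-L$ and $\sigma+r+\tau_i\in[1-L,0]$ do not change on $I$. By (22), there is a constant matrix $X_I\succeq0$ such that, on $I$,

$$
G^\#(\chi_\sigma)=|g_I(\sigma)|_{X_I}^2,\qquad g_I(\sigma)=\operatorname{col}\{\psi(\sigma+r):r\in\mathcal B,\ I+r\subset[-L,0]\}.
$$

Thus $G(\psi)=\sum_I\int_I|g_I|_{X_I}^2$, and the sum is finite. Define

$$
S^{(1)}(\psi)=\sum_I\int_I|g_I-\bar g_I|_{X_I}^2 .
$$

The intervals $I+r$ occurring in $g_I$ have equal length and endpoints in $\Gamma$. Hence $S^{(1)}$ is a sum of Jensen storages. On $\mathcal X$, the difference $G-S^{(1)}=\sum_I|I|\,|\bar g_I|^2_{X_I}$ is a quadratic form in $\eta$.

Let $\Pi_k$ be the orthogonal projection of $\mathcal H$ onto step functions with breakpoints in $\Omega_k$, and put $\Pi=\Pi_{3N}$. A function $\psi^\circ\in\operatorname{ran}\Pi_N$ is constant on each $I+r$. Therefore

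$$
S^{(1)}(\psi)=S^{(1)}(\psi-\psi^\circ)\le G(\psi-\psi^\circ),\qquad\psi^\circ\in\operatorname{ran}\Pi_N.\tag{23}
$$

**Step 3: The remainder is positive definite.** Let $\psi=\operatorname{col}(p,p',u)\in\mathcal X$. Let $c$ be the step function which, on each cell of $\Omega_0=\varepsilon\mathbb Z$, equals the average of the two endpoint values of $p$. Put

$$
U(\psi)=29\varepsilon\|\psi\|^2-\tfrac{\varepsilon}{\pi^2}\|\psi_2\|^2,\qquad
S^{(2)}(\psi)=\tfrac{\varepsilon}{\pi^2}\|p'\|^2-\varepsilon^{-1}\|p-c\|^2,\qquad
S^{(3)}(\psi)=U(\psi-\Pi\psi).
$$

Here $U\succeq28\varepsilon I$ on $\mathcal H$. The form $S^{(2)}$ is a sum of Wirtinger storages with weight $(\varepsilon/\pi^2)I$, and $S^{(3)}$ is a sum of Jensen storages. Direct substitution gives

$$
\begin{aligned}
\mathcal R(\psi)&:=V(\psi)-\varepsilon\|\psi\|^2-\big(S^{(1)}+S^{(2)}+S^{(3)}\big)(\psi)\\
&=\big(G-S^{(1)}\big)(\psi)+U(\Pi\psi)+\varepsilon^{-1}\big(\|c\|^2-2\langle p,c\rangle\big).
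\end{aligned}\tag{24}
$$

Each term in the second line depends only on $\eta$. So $\mathcal R=\eta^TP\eta$ for a symmetric matrix $P$. We show that $P\succ0$.

Let $E_0=\Pi_0$, let $E_k=\Pi_k-\Pi_{k-1}$ for $1\le k\le N$, and let $E_{N+1}=I-\Pi_N$. The operator $V$ is built from constant matrices, the shifts $\tau_i-\tau_j$, and cutoffs at points of $\Omega_1$. It therefore maps $\operatorname{ran}\Pi_k$ into $\operatorname{ran}\Pi_{k+1}$. By symmetry, $E_kVE_l=0$ when $|k-l|\ge2$. The operator $G-V$ commutes with every $E_k$.

Put $\theta_k=\pi\min(k,N)/2N$, and define

$$
\phi=\sum_k\cos\theta_k\,E_k\psi,\qquad\tilde\phi=\sum_k\sin\theta_k\,E_k\psi.
$$

Then

$$
\begin{aligned}
G(\psi)-G(\phi)-G(\tilde\phi)&=\sum_{k,l}\big(1-\cos(\theta_k-\theta_l)\big)G(E_k\psi,E_l\psi)\\
&=2\Big(1-\cos\frac{\pi}{2N}\Big)\sum_{k=0}^{N-1}V(E_k\psi,E_{k+1}\psi)\ \ge\ -25\varepsilon\|\Pi\psi\|^2 .
\end{aligned}
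$$

Since $\psi-\tilde\phi\in\operatorname{ran}\Pi_N$, inequality (23) gives $S^{(1)}(\psi)\le G(\tilde\phi)$. Since $\Pi_0\phi=\Pi_0\psi$, we have $\langle\phi_1,c\rangle=\langle p,c\rangle$. Substituting these facts in (24) yields

$$
\mathcal R(\psi)\ge V(\phi)-30\varepsilon\|\phi\|^2+\varepsilon^{-1}\|\phi_1-c\|^2+3\varepsilon\|\Pi\psi\|^2.\tag{25}
$$

Let $\tilde p(s)=p(0)-\int_s^0\phi_2$. Because $\Pi_0\phi=\Pi_0\psi$, the functions $\tilde p$ and $p$ agree on $\Omega_0\cap[-L,0]$. The Wirtinger inequality of Lemma 1 gives $\|\tilde p-c\|\le\frac\varepsilon\pi\|\phi_2\|$. Since $\operatorname{col}(\tilde p,\phi_2,\phi_3)\in\mathcal X$,

$$
\operatorname{dist}(\phi,\mathcal X)\le\|\phi_1-c\|+\tfrac\varepsilon\pi\|\phi\|.
$$

By (21) and Young's inequality,

$$
V(\phi)\ge187\varepsilon\|\phi\|^2-22\|\phi\|\,\|\phi_1-c\|\ge35\varepsilon\|\phi\|^2-\tfrac{4}{5\varepsilon}\|\phi_1-c\|^2.
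$$

Then (25) gives

$$
\mathcal R(\psi)\ge3\varepsilon\|\Pi\psi\|^2+\tfrac1{5\varepsilon}\|\phi_1-c\|^2.
$$

If $\mathcal R(\psi)=0$, then $\Pi\psi=0$, so $\phi=0$ and hence $c=0$. All cell integrals of $p,p',u$ vanish. In particular $p$ has the same value at every grid point, and $c=0$ makes this value zero. Thus $\eta=0$. Since $\eta$ takes every value, $P\succ0$.

**Step 4: Constructing the weight.** Give the Jensen and Wirtinger channels the weights occurring in $S^{(1)}+S^{(2)}+S^{(3)}$, padded with zeros and added where necessary. Give the integrator the weight $P/2$ and the delay channels weight zero. Call the result $X^\circ$. For the integrator,

$$
|a|^2_{P/2}-|b|^2_{P/2}=2\eta^TP\dot\eta=\partial\mathcal R-2\varepsilon|\eta|_P^2.
$$

For smooth $\psi\in\mathcal X$, apply $\partial$ to the first line of (24) and use (6). This gives

$$
\begin{aligned}
|\mathbf A\zeta|_{X^\circ}^2-|\mathbf B\zeta|_{X^\circ}^2+2\varepsilon|\eta|_P^2
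&=q-\varepsilon|\psi(0)|^2-\tilde q_\psi(1-L)+8|\psi(1-L)|^2-(8-\varepsilon)|\psi(-L)|^2\\
&\le q-\varepsilon|\psi(0)|^2+\sum_{i=0}^K\kappa_i|\psi(s_i)|^2 .
\end{aligned}
$$

Here $s_i=1-L-\tau_i\in\Gamma$ and $\kappa_i=\sum_j\|\tilde Q_{ij}\|$, with $8$ added when $i=0$. Thus $\sum_i\kappa_i\le10$.

Add the weight $\kappa_ie^{2\varepsilon s_i}I$ to the delay channel at $s_i$. This replaces the last sum by $\sum_i\kappa_ie^{2\varepsilon s_i}|\psi(0)|^2$. By the choice of $L$,

$$
\sum_i\kappa_ie^{2\varepsilon s_i}\le10e^{-2\varepsilon(L-1)}\le\tfrac25\varepsilon .
$$

Finally, add $\frac{\varepsilon}{2|\Gamma|}I$ to every delay channel. The resulting weight $X$ satisfies

$$
q-|\mathbf A\zeta|_X^2+|\mathbf B\zeta|_X^2\ge2\varepsilon|\eta|_P^2+\frac{\varepsilon}{2|\Gamma|}\sum_{s\in\Gamma}|\psi(s)|^2 .
$$

The right side is positive definite in $\zeta$, and smooth $\psi$ realize every $\zeta$. ∎

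### B. Detectability of the DDE

**Lemma 6.** *System (1) is detectable if and only if $\operatorname{col}(\lambda I-A(\lambda),C_2(\lambda))$ has rank $n$ for every $\lambda\in\overline{\mathbb C}_+$.*

*Proof.* Suppose $x_0\ne0$ is a null vector at some $\lambda\in\overline{\mathbb C}_+$. Take $w=0$, and let $x$ be the real or imaginary part of $e^{\lambda t}x_0$, switched on smoothly. Then $f$ and $y$ have compact support, while $\|x\|_T\to\infty$ for one of the two choices. So (4) fails.

Conversely, assume the rank condition, and put $H=\operatorname{col}(\lambda I-A,C_2)/(\lambda+1)$. This function lies in $H_\infty$ and tends to $\operatorname{col}(I,0)$ at infinity in $\overline{\mathbb C}_+$. Its smallest singular value is therefore bounded away from zero there. The matrix corona theorem [19] states that such an $H_\infty$ matrix has a left inverse in $H_\infty$. Now

$$
H(\dot x+x)=\operatorname{col}(f+Bw,\ y-D_2w),\qquad\|x\|_T^2+\|\dot x\|_T^2\le\|\dot x+x\|_T^2 .
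$$

Applying the left inverse gives (4). ∎
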